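# THE OPTIMAL DEADLINE FOR MONITORING DEPLOYED MODELS WITH A HARD LABEL LEDGER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A deployed model may degrade at an unknown time, and its operator can buy at most $K$ labels, including those needed to confirm an alarm. Anonymous (2027) bounds the detection delay for audit policies that ignore past outcomes, with a logarithmic gap and only a sufficient condition on $K$. We determine the shortest deadline that can be met with probability $1-\beta$ at false-alarm level $\alpha$, over all adaptive policies. Our finite-sample upper and lower bounds have the same leading constant and allow context-dependent cost kernels. For a regret margin $\Delta$, a ledger of order $\log(1/(\alpha\beta))/\Delta^2$ is necessary and sufficient, however long the horizon. Above an explicit critical audit rate, sparse auditing is as fast as full auditing to first order. For ledgers of the minimal order we prove a second exact law in the Bernoulli model, under which the deadline on long horizons falls in steps as labels are added.

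## 1 INTRODUCTION

A predictor that feeds an optimizer can be evaluated only when the true costs are revealed, and each such audit has a price. An operator with a fixed stock of audits must use it for two purposes: checking the model throughout deployment, and confirming a degradation once one is suspected. We study how early detection can be guaranteed when both uses draw on one ledger.

Our starting point is Theorem 2 of Anonymous (2027). For outcome-oblivious audits at rate $B$, it gives a mean-delay lower bound of order $\log(1/\alpha)/(B\Delta^2)$. Its upper bound assumes an unbounded ledger and has $\log(T/\alpha)$ in place of $\log(1/\alpha)$, where $T$ is the horizon. With a finite ledger, it certifies failure probability $\beta$ if order $\log(T/\alpha)/(\beta\Delta^2)$ audits remain at the onset.

Sampling faster after suspicious outcomes is a classical idea (Assaf & Ritov, 1989; Banerjee & Veeravalli, 2012; 2014). The closest recent work is Cao (2026), who shows for outcome-adaptive risk monitoring that an evidence term and a waiting term of order $1/B$ add. These works concern mean delay and do not limit post-change labels. Hard caps have been studied in Bayesian formulations (Bayraktar & Kravitz, 2012; Geng et al., 2014). Ebrahimzadeh & Tchamkerten (2015) find the sampling rate needed for the miss probability of a transient change to vanish. Our deadline is the latency of Huang & Veeravalli (2025), who determine its order in $T$ under full observation. The logarithmic price of an unknown onset is also known in that setting (Saha & Ramdas, 2026).

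To our knowledge, three questions remain open: the optimal tradeoff among audit rate, false alarms and late detection; whether it survives a hard cap; and what happens when the cap barely covers one confirmation.

**Contributions.** **(i) A sharp budget–deadline law.** Theorem 1 gives the minimax deadline over all adaptive monitors, with its leading constant. Its ledger requirement replaces $1/\beta$ by an additive $\log(1/\beta)$, removes $\log T$, and is necessary up to a constant. Proposition 1 gives the sharp deadline within the outcome-oblivious class.

**(ii) Adaptation from regret alone.** One monitor attains the law for all margins in a given range and is valid under the conditional-mean null (Theorem 2).

**(iii) An exact law for scarce ledgers.** Theorem 3 solves, to first order, the regime in which one confirmation consumes a constant fraction of the ledger.

## 2 DEPLOYMENT FRAMEWORK

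**Stream and drift.** Round $t$ has a feature $x_t$ and a cost vector $c_t$, independent across rounds. Under $\mathbb P_\infty$ every pair has law $P$. Under $\mathbb P_\nu$ the law is $P$ for $t\le\nu$ and $Q$ afterwards. The two laws share their feature marginal. We assume

$$\ell=\log\frac{dQ}{dP},\qquad |\ell|\le M,\qquad I=\mathrm{KL}(P\|Q)>0,\qquad M^2\le\Gamma I.$$

Any pair $P\ne Q$ with bounded $\ell$ qualifies for some $\Gamma$. The constants in Theorem 1 depend on the pair only through $\Gamma$.

In the *Bernoulli model*, the monitored regret $Y_t$, a function of $(x_t,c_t)$, is Bernoulli and independent of $x_t$. Its mean moves from $p$ to $q=p+\Delta$, and the law of $c_t$ given $(x_t,Y_t)$ does not change. This is the regret-sufficient model of Anonymous (2027). If $\varsigma\le p<q\le1-\varsigma$, then $M=\Delta/\varsigma$ is valid and $I\ge2\Delta^2$. Hence $\Gamma=1/(2\varsigma^2)$ works for every margin.

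**Audit policy and ledger.** A monitor sees $x_t$ and chooses $A_t\in\{0,1\}$ using all revealed data and private randomness. It sees $c_t$ if $A_t=1$, and it alarms at a stopping time $\tau$. It is *admissible* if $\sum_tA_t\le K$ on every path and $\mathbb P_\infty(\tau<\infty)\le\alpha$. Onsets range over $0\le\nu<T$, monitoring may continue past $T$, and $B=K/T$.

**Deadline.** Fix $\alpha,\beta\in(0,1/10]$. A monitor *meets the deadline* $d$ if

$$\mathbb P_\nu(\tau>\nu+d)\le\beta\qquad\text{for all }0\le\nu<T.$$

Let $d^\star\le\infty$ be the least integer deadline met by an admissible monitor. Mean delay is not usable under a hard ledger: the likelihood ratio is at least $e^{-KM}$, so $\mathbb P_\nu(\tau=\infty)\ge(1-\alpha)e^{-KM}>0$.

**Information quantities.** Let $\psi(s)=-\log\mathbb E_Pe^{s\ell}$ and $\iota(x)=-\mathbb E_P[\ell\mid x]\ge0$. Define

$$H(u,v)=\inf_{0<s<1}\frac{(1-s)u+sv}{\psi(s)},\qquad J=\max\big\{\mathbb E[g(x)\iota(x)]:0\le g\le1,\ \mathbb Eg(x)\le B\big\}.$$

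To first order, $H(u,v)$ is the sample size of a test with errors $e^{-u}$ and $e^{-v}$ (Hoeffding, 1965; Blahut, 1974). It is nondecreasing in each argument and homogeneous of degree one. The quantity $J$ is the best per-round rate of evidence against a change that the budget allows. For $B\le1$ we have $BI\le J\le I$, with $J=BI$ in the Bernoulli model. Finally, set

$$a=\log\frac{KI}\alpha,\qquad b=\log\frac1\beta,\qquad \Phi=\Phi(a,b)=\max_{0\le v\le b}\Big\{\frac{b-v}J+H(a,v)\Big\}.\tag1$$

## 3 ESCALATED AUDITING UNDER A HARD LEDGER

### 3.1 The Escalating Monitor

Fix an accuracy $\eta\in(0,1/10]$ and a weight $\pi\in(0,1]$, with $\pi=1$ except in Theorem 2. Let $g^\star$ attain $J$, and let $\mathcal S\subset(0,1)$ be the finite grid of Lemma A.3(b). Put

$$\theta=\eta e^{-2\Gamma},\qquad w=\frac{32}{\theta\eta^2\pi},\qquad J_\eta=(1-5\eta)J,$$
$$L_1=\Big\lceil\frac1{BI}\Big\rceil,\qquad L_2=\Big\lceil\frac1I\Big\rceil,\qquad a'=\log\frac{|\mathcal S|(KI+1)}{\pi\alpha}.$$

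Write $\ell_t=\ell(x_t,c_t)$. The monitor has four parts.

1. **Baseline.** In each round, an independent coin requests an audit with probability $(1-3\eta)g^\star(x_t)$.
2. **Escalation.** Let $R_0=1$ and $R_t=R_{t-1}e^{\theta(A_t\ell_t+J_\eta)}+\mathbf 1\{L_1\text{ divides }t\}$. Round $t$ is *escalated* if $R_{t-1}>w$ and *quiet* otherwise. Every escalated round is audited.
3. **Alarm.** Let $\ell'_1,\dots,\ell'_n$ be the values of $\ell$ on the escalated rounds so far. Alarm if $\sum_{j=k+1}^n(s\ell'_j+\psi(s))\ge a'$ for some $s\in\mathcal S$ and some multiple $k$ of $L_2$ with $0\le k<n$.
4. **Caps.** Shut down rather than exceed $(1-\eta)K$ baseline requests or $\pi\eta K$ escalated rounds.

The statistic $R_t$ is of Shiryaev–Roberts type. Its upward drift on unaudited rounds follows Banerjee & Veeravalli (2012), and the predeclared restarts follow Anonymous (2027). With our tuning, a quiet round certifies that evidence against each earlier restart time has accrued at rate $J_\eta$, up to an additive constant.

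### 3.2 Detection Deadline under an Audit Budget

**Theorem 1 (Budget–deadline law).** *For every $\varepsilon\in(0,1)$ and $\Gamma$ there is a constant $C$ such that the following hold whenever*

$$K\le T\qquad\text{and}\qquad KI\ge C\log\frac1{\alpha\beta}.\tag2$$

(i) Lower bound. *We have $d^\star\ge(1-\varepsilon)\Phi-C/(BI)$.*

(ii) Matching upper bound. *For a suitable $\eta=\eta(\varepsilon)$, the escalating monitor is admissible and meets a deadline of at most $(1+\varepsilon)\Phi+C/(BI)$. The monitor does not depend on $\beta$.*

(iii) Finite ledger. *Under (2) with $\varepsilon=1/2$, up to factors depending only on $\Gamma$,*

$$d^\star\asymp\frac{\log(KI/\alpha)}I+\frac{\log(1/\beta)}{BI}.$$

*Conversely, $d^\star=\infty$ for every $T$ if $KI<\log(1/(\alpha\beta))/(2\Gamma)$.*

Thus $d^\star/\Phi\to1$ whenever $KI/\log(1/(\alpha\beta))\to\infty$ and $Ba+b\to\infty$ with $\Gamma$ bounded. The audit rate and the margin may both tend to zero.

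Formula (1) describes the most likely route to a late alarm. After the onset, the audited outcomes imitate the source law for $(b-v)/J$ rounds, which has probability about $e^{-(b-v)}$. The monitor must then still have time for a test with errors $e^{-a}$ and $e^{-v}$.

**Corollary 1 (Critical audit rate).** *Assume (2), and let $s^\star$ attain $H(a,b)$. Then $\Phi$ equals the full-auditing value $H(a,b)$ if and only if $J\ge\psi(s^\star)/s^\star$. This threshold is strictly below $I$. With $\rho=J/I$, the quantity $I\Phi$ is within a factor $e^{2M}$ of*

$$\begin{cases}\dfrac a{1-\rho}+\dfrac b\rho,&\rho\le\dfrac{\sqrt b}{\sqrt a+\sqrt b},\\[2mm](\sqrt a+\sqrt b)^2,&\text{otherwise.}\end{cases}$$

**Proposition 1 (Outcome-oblivious audits).** *In the Bernoulli model, let $d_{\rm obl}$ be the least deadline among admissible monitors whose audit set depends only on features and private randomness. For a suitable $C=C(\varepsilon,\Gamma)$, if (2) holds and $\beta\le1/C$, then*

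$$(1-\varepsilon)H(a,b)/B\le d_{\rm obl}\le(1+\varepsilon)H(a,b)/B.$$

For example, take a small Bernoulli margin, $a=b$ and $B=5\%$. The first-order deadlines are about $80a/I$ for oblivious audits, $21a/I$ for adaptive audits, and $4a/I$ for full auditing. Adaptive audits reach the last value at $B=1/2$.

### 3.3 Regret-Only Monitoring with an Unknown Margin

Now let $Y_t\in[0,1]$ be any process adapted to a filtration $(\mathcal F_t)$ that includes the monitor's history. Audit coins are fresh and independent.

**Theorem 2 (One monitor for all margins).** *Let $\varsigma\le p<p+\Delta_0\le1-\varsigma$, $m=1+\log(1/\Delta_0)$, $\varepsilon\in(0,1)$ and $K\le T$. There are a constant $C=C(\varepsilon,\varsigma)$ and a monitor using at most $K$ audited regrets with the following properties.*

(i) Validity. *If $\mathbb E[Y_t\mid\mathcal F_{t-1}]\le p$ for all $t$, then $\mathbb P(\tau<\infty)\le\alpha$.*

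(ii) Deadline. *Take any $q\in[p+\Delta_0,1-\varsigma]$, any $\nu<T$, and any $\beta$ with $K\Delta_0^2\ge C\log(m/(\alpha\beta))$. Suppose the conditional means are at most $p$ through round $\nu$ and at least $q$ afterwards. With probability at least $1-\beta$,*

$$\tau-\nu\le(1+\varepsilon)\Phi_{p,q}+\frac{C\log(2m)}{B(q-p)^2},$$

*where $\Phi_{p,q}$ is (1) for the Bernoulli pair $(p,q)$.*

By Theorem 1(i), knowledge of $q$ and access to full cost vectors cannot improve the first term. One may take $p$ to be a calibrated upper confidence bound on source regret. Its failure probability is then added to both error probabilities.

### 3.4 Scarce Ledgers

When $K$ is of order $\log(1/(\alpha\beta))/I$, a few misleading pre-change episodes can drain the ledger. Let $a_0=\log(1/\alpha)$. A *chain* with $n\ge0$ links is a list of nonnegative pairs $(u_i,v_i)_{i\le n}$ whose partial sums $U_i=u_1+\dots+u_i$ satisfy

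$$U_{i-1}+v_i\le b\quad(1\le i\le n),\qquad U_n\le\min\{a_0,b\}.$$

Its *size* is $\sum_iH(u_i,v_i)+H(a_0-U_n,b-U_n)$. Its *reserves* are $h_i=H(a_0-U_i,\,b-U_{i-1}-v_i)$.

Informally, link $i$ is an episode that consumes $H(u_i,v_i)$ labels and has probability $e^{-u_i}$ under $P$ and $e^{-v_i}$ under $Q$. The monitor must finish it with $h_i$ rounds to spare. With the convention $T/0=\infty$, define

$$D(k)=\sup\Big\{\frac{T+h_1+\dots+h_n}n:\ \text{chains of size at least }k\Big\}.\tag3$$

**Theorem 3 (Scarce-ledger law).** *Fix a Bernoulli model with $0<p<q<1$, and fix $\varepsilon\in(0,1)$ and $\Lambda\ge1$. There is $\lambda_0$ such that, if $a_0,b,K\in[\lambda,\Lambda\lambda]$ for some $\lambda\ge\lambda_0$, then for every $T\ge1$,*

$$(1-\varepsilon)\,D\big((1+\varepsilon)K\big)\le d^\star\le(1+\varepsilon)\,D\big((1-\varepsilon)K\big).$$

Let $n(k)$ be the fewest links in a chain of size at least $k$. Since $0\le h_i\le H(a_0,b)$,

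$$T/n(k)\le D(k)\le T/n(k)+H(a_0,b).$$

The critical ledger for a finite deadline is therefore $(1+o(1))H(a_0,b)$. For $T\gg K$, the optimal deadline falls through $T,T/2,T/3,\dots$ as $K$ grows. Labels added between two steps have no first-order value.

## 4 CONCLUSION

We identified the optimal detection deadline under a hard ledger. It is given by (1) when the ledger covers many confirmations and by (3) when it covers few.

The sharp bounds concern worst-onset deadlines for time-homogeneous kernels and a known horizon. When $Ba+b$ stays bounded, Theorem 1 determines only the order. Theorem 3 assumes the Bernoulli model and comparable error exponents. Optimality in Theorem 2 is relative to the declared level $p$, so the best use of a finite calibration sample is not addressed.

## A PROOFS

**Standing notation.** Write $S_t=\sum_{j\le t}A_j\ell_j$. On the data revealed through round $t\ge\nu$, we have $d\mathbb P_\nu/d\mathbb P_\infty=e^{S_t-S_\nu}$, because features and audit rules contribute the same factors under both laws.

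Let $dP_s=e^{s\ell+\psi(s)}dP$, $\kappa_0(s)=\mathrm{KL}(P_s\|P)$ and $\kappa_1(s)=\mathrm{KL}(P_s\|Q)$. Expanding the logarithms gives, for any law $P'$,

$$(1-s)\mathrm{KL}(P'\|P)+s\,\mathrm{KL}(P'\|Q)=\psi(s)+\mathrm{KL}(P'\|P_s).\tag4$$

We write $\mathrm{kl}$ for the Bernoulli divergence. Note that $I\le M\le\Gamma$. Unless stated otherwise, $C$ depends only on $(\eta,\Gamma)$ and may change between lines, while $O(\eta)$ hides an absolute constant.

The constant in (2) is chosen last. Since $a+b=\log(KI)+\log(1/(\alpha\beta))$, this choice makes $K$ and $KI/(a+b)$ as large as needed.

### A.1 Auxiliary results

**Fact A.1** (Ville, 1939). A nonnegative supermartingale started at 1 ever reaches $e^z$ with probability at most $e^{-z}$.

**Fact A.2** (Boucheron et al., 2013, Ch. 2).

(a) If $|X|\le M$, then $\log\mathbb Ee^X\le\mathbb EX+M^2/2$.

(b) A binomial variable with mean at most $K$ exceeds its mean by $\eta K$ with probability at most $e^{-\eta^2K/3}$, for $0<\eta\le1$.

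(c) The mean of $L$ independent $\mathrm{Bern}(p)$ variables is at least $r\ge p$ with probability at most $e^{-L\,\mathrm{kl}(r,p)}$. The symmetric bound holds for the lower tail.

**Lemma A.3 (uniform regularity).** *Let $u,v,r\ge0$.*

(a) *$H(u,v)$ is within a factor $e^{2M}$ of $(\sqrt u+\sqrt v)^2/I$, and $H(0,v)=v/I$.*

(b) *There is a finite set $\mathcal S\subset(0,1)$, depending only on $(\eta,\Gamma)$, such that restricting the infimum in $H$ to $\mathcal S$ costs at most a factor $1+\eta$. Moreover,*

$$H(u+r,v+r)\le(1+\eta)H(u,v)+Cr/I.\tag5$$

(c) *Both $\iota(x)$ and $\mathbb E_Q[\ell\mid x]$ are at most $\Gamma I/2$. With $\theta=\eta e^{-2\Gamma}$,*

$$\mathbb E_P[e^{\theta\ell}\mid x]\le1-\theta(1-\eta)\iota(x),\qquad\mathbb E_P[e^{-\theta\ell}\mid x]\le1+\theta(1+\eta)\iota(x).$$

(d) *Some $s\in[0,1]$ satisfies $H(u,v)\kappa_0(s)\le u$ and $H(u,v)\kappa_1(s)\le v$.*

*Proof.* (a) Let $V=-\psi''$, so that $V(s)=\mathrm{Var}_{P_s}(\ell)$. Its derivative is the third central moment, so $|V'|\le2MV$. Since $\psi(0)=\psi(1)=0$, the integral formula for a second divided difference gives

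$$\varphi(s):=\frac{\psi(s)}{s(1-s)}=\iint_{y,z\ge0,\ y+z\le1}V(ys+z)\,dy\,dz.\tag6$$

Hence $\log\varphi$ is $2M$-Lipschitz, with $\varphi(0)=\psi'(0)=I$. Now $H(u,v)=\inf_s\big(u/s+v/(1-s)\big)/\varphi(s)$, and the numerator has infimum $(\sqrt u+\sqrt v)^2$. Concavity gives $\sup_s\psi(s)/s=I$, which proves the second claim.

(b) Choose $\delta\in(0,1/2)$ with $e^{4\Gamma\delta}/(1-2\delta)\le1+\eta$. Let $\mathcal S\subset[\delta,1-\delta]$ be a finite $\delta$-net of that interval. Given $s$, take $s'\in\mathcal S$ within $\delta$ of $\delta+(1-2\delta)s$. Then

$$s'\ge(1-2\delta)s,\qquad1-s'\ge(1-2\delta)(1-s),\qquad|s-s'|\le2\delta.$$

The formula for $H$ in (a) gives the first claim. Inequality (5) follows because $\psi\ge I/C$ on $\mathcal S$. As $\eta$ is arbitrary, $H$ is continuous, so the maximum in (1) is attained.

(c) The marginals agree, so $\mathbb E_P[e^\ell\mid x]=\mathbb E_Q[e^{-\ell}\mid x]=1$. Fact A.2(a) bounds both divergences by $M^2/2$. Also,

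$$\iota(x)=\mathbb E_P[e^\ell-1-\ell\mid x]\ge e^{-M}\mathbb E_P[\ell^2\mid x]/2.$$

Taylor's theorem then gives $\mathbb E_P[e^{\pm\theta\ell}\mid x]\le1\mp\theta\iota(x)+\theta^2e^{2M}\iota(x)$.

(d) If $u,v>0$, continuity gives an interior $s$ with $\kappa_0(s)/\kappa_1(s)=u/v$. By (4), $\psi(s)=(1-s)\kappa_0(s)+s\kappa_1(s)$. Hence $H(u,v)\le u/\kappa_0(s)=v/\kappa_1(s)$. If $u=0$, take $s=0$ and use (a). The case $v=0$ is symmetric. □

The next lemma is a uniform version of the converse of Shannon et al. (1967), proved by their tilting argument.

**Lemma A.4 (testing converse).** *Suppose a randomized test of $P$ against $Q$ on $n$ i.i.d. observations has errors at most $e^{-u}$ and $e^{-v}$, where $u,v>\log4$. Then $n\ge1$ and $n\ge(1-2\eta)H(u,v)-C/I$.*

*Proof.* The errors sum to less than one, so $n\ge1$. Under $P_s^{\otimes n}$, Chebyshev's inequality puts $\sum_j\ell_j$ within $M\sqrt{2n}$ of its mean with probability at least $1/2$. One of the two decisions occurs together with this event with probability at least $1/4$. Changing measure, each $s\in[0,1]$ satisfies at least one of

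$$u\le\log4+n\kappa_0(s)+sM\sqrt{2n},\qquad v\le\log4+n\kappa_1(s)+(1-s)M\sqrt{2n}.$$

Both conditions are closed in $s$. The first fails at $0$ and the second fails at $1$, so both hold at some interior point.

Put $r=\log4+M\sqrt{2n}$. By (4), $n\ge H((u-r)_+,(v-r)_+)$. Apply (5), and use $M^2\le\Gamma I$ to bound $Cr/I$ by $\eta n+C'/I$. □

### A.2 Proof of Theorem 1 (budget–deadline law)

By Lemma A.3(c), $BI\le J\le\Gamma BI/2$. Lemma A.3(a) and the choices $v=0$ and $v=b$ in (1) then give

$$\Phi\asymp(a+b/B)/I,\tag7$$

with constants depending only on $\Gamma$.

#### PROOF OF PART (I)

Let an admissible monitor meet the deadline $d$; necessarily $d\ge1$. We may assume $d\le\Phi$. Then $d/T\le C(a+b)/(KI)\le\eta/8$.

*Step 1 (the ledger limits the information collected).* Let $\vartheta\ge0$ be a $(1-B)$-quantile of $\iota(x)$. The maximizer $g^\star$ selects the largest values of $\iota$, so $J=\vartheta B+\mathbb E(\iota-\vartheta)_+$. On every path,

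$$\sum_{t\le T}A_t\iota(x_t)\le\vartheta K+\sum_{t\le T}(\iota(x_t)-\vartheta)_+.$$

The right side has mean $TJ$ and variance at most $TJ\Gamma I/2$. It therefore exceeds $(1+\eta)TJ$ with probability at most $\Gamma/(2\eta^2K)\le0.4$. Hence the event

$$E=\Big\{\tau>T,\ \sum_{t\le T}A_t\iota(x_t)\le(1+\eta)TJ\Big\}$$

has $\mathbb P_\infty(E)\ge1/2$.

*Step 2 (many onsets are weakly checked).* Fix an integer $0\le n\le d$. For $0\le\nu\le T-d$, let $\mathcal I_\nu=\sum_{t=\nu+1}^{\nu+n}A_t\iota(x_t)$.

On $E$ these quantities sum to at most $(1+\eta)nTJ$. So at most $(1+\eta)T/(1+4\eta)\le(1-2\eta)T$ of them exceed $(1+4\eta)nJ$, and at least $\eta T$ do not.

Put $z=\theta^{-1}\log(4/\eta)$. By Lemma A.3(c) and Fact A.1,

$$\mathbb P_\infty\big(S_\nu-S_{\nu+n}>(1+\eta)\mathcal I_\nu+z\big)\le\eta/4.$$

Set $J'=(1+\eta)(1+4\eta)J$ and

$$G_\nu=\{\tau>\nu+n,\ S_\nu-S_{\nu+n}\le nJ'+z\}.$$

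Then $\sum_\nu\mathbb P_\infty(G_\nu)\ge\eta T/2-\eta T/4=\eta T/4$.

*Step 3 (an embedded test).* We average false alarms over windows, as in Lai (1998). The numbers $f_\nu=\mathbb P_\infty(\nu<\tau\le\nu+d)$ sum to at most $\alpha d$. Therefore some $\nu$ satisfies

$$\mathbb P_\infty(G_\nu)\ge\frac\eta8+\frac{\eta T}{8\alpha d}f_\nu.$$

Draw the history through round $\nu+n$ from $\mathbb P_\infty(\cdot\mid G_\nu)$. Run the monitor on $d-n$ fresh observations, and reject $P$ if it alarms. The first error of this test is at most $e^{-u}$, where

$$u=\log\frac{\eta T}{8\alpha d}>\log4,\qquad u\ge a-\log\big(C(a+b)\big).$$

Since $d\mathbb P_{\nu+n}/d\mathbb P_\nu=e^{S_\nu-S_{\nu+n}}$, its second error is

$$\mathbb P_{\nu+n}(\tau>\nu+d\mid G_\nu)\le(8/\eta)\,\beta\,e^{nJ'+z}.\tag8$$

If $n=0$, then $G_\nu=\{\tau>\nu\}$, and the second error is also at most $\beta/(1-\alpha)\le1/9$.

*Step 4 (choosing the split).* Let $v^\star$ attain (1), and put $z'=z+\log(40/\eta)$.

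If $b\ge z'$, choose

$$v=\min\{v^\star,b-z'\},\qquad n=\min\{d,\lfloor(b-z'-v)/J'\rfloor\}.$$

Then (8) is at most $e^{-v}/5$. Lemma A.4 gives $d-n\ge1$, so $n$ equals the floor term. It also gives

$$d\ge\frac{b-v^\star-z'}{J'}-1+(1-2\eta)H(u,v)-\frac CI,\qquad\text{where }v\ge v^\star-z'.$$

If $b<z'$, take $n=0$. Then $d\ge(1-2\eta)H(u,0)-C/I$, while $v^\star\le z'$ and $(b-v^\star)/J\le C/(BI)$.

In either case, (5) yields

$$d\ge(1-O(\eta))\Phi-\frac C{BI}-\frac{C\log(a+b)}I.$$

By (7), the last term is at most $\eta\Phi+C'/I$. Take $\eta$ to be a small multiple of $\varepsilon$. □

#### PROOF OF PART (II)

We prove a weighted version for later use.

**Claim.** *The escalating monitor has false-alarm probability at most $\pi\alpha$. If $\pi KI\ge C\log(1/(\pi\alpha\beta))$, it meets a deadline of at most*

$$(1+O(\eta))\Phi+C\log(e/\pi)/(BI).\tag9$$

The hypothesis makes $\pi KI/(a'+b)$ as large as needed.

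*Step 1 (admissibility).* The caps enforce the ledger. Escalation of round $t$ is decided before $x_t$ arrives. Hence each product $\prod_{j>k}e^{s\ell'_j+\psi(s)}$ is a mean-one $\mathbb P_\infty$-martingale in calendar time. At most $|\mathcal S|(KI+1)$ such products are used, so Fact A.1 bounds the false-alarm probability by $\pi\alpha$.

Fix $\nu<T$. Steps 2–5 concern the monitor with its caps removed and its recursion continued after an alarm.

*Step 2 (few escalations before the onset).* Let $F_t=e^{\theta(A_t\ell_t+J_\eta)}$ and $t\le\nu$. By Lemma A.3(c), the conditional mean of $F_t$ on a quiet round is at most

$$\exp\{\theta J_\eta-\theta(1-\eta)(1-3\eta)J\}\le1.$$

On an escalated round it is at most $e^{-\theta\eta I}\le1-2\gamma$, where $\gamma=\theta\eta I/4$. On such a round $R_{t-1}>w$, so

$$\mathbb E[w+R_{t-1}F_t\mid\text{past}]\le e^{-\gamma}(w+R_{t-1}).$$

Adding 1 at a restart multiplies $w+R$ by at most $1+1/w$. Let $N_t$ count the escalated rounds through $t$. Iterating gives

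$$\mathbb E[(w+R_\nu)e^{\gamma N_\nu}]\le(w+1)(1+1/w)^{T/L_1}.$$

Since $T/L_1\le KI$ and $KI\ge1$, we get $\mathbb Ee^{\gamma N_\nu}\le e^{2KI/w}$. By Markov's inequality,

$$\mathbb P_\nu(N_\nu>\pi\eta K/2)\le e^{-\theta\eta^2\pi KI/16}\le\beta/4.\tag{10}$$

*Step 3 (few escalations after the onset).* Condition on the history at a time $t_0\ge\nu$. For $v\ge0$ and any integer $n\ge L_2+(1+\eta)H(a',v)$, we show that

$$\mathbb P_\nu(n\text{ further escalated rounds pass with no alarm}\mid\text{history})\le e^{-v}.\tag{11}$$

Let $k$ be the first multiple of $L_2$ with $k\ge N_{t_0}$. Of the $n$ observations, $n'\ge(1+\eta)H(a',v)$ have index above $k$. Choose $s\in\mathcal S$ with $n'\psi(s)\ge(1-s)a'+sv$.

With no alarm, $\sum_j(s\ell'_j+\psi(s))<a'$ over these observations. Therefore

$$\sum_j\big(\psi(s)-(1-s)\ell'_j\big)=\frac{n'\psi(s)}s-\frac{1-s}s\sum_j\big(s\ell'_j+\psi(s)\big)>v.$$

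Since $\mathbb E_Qe^{-(1-s)\ell}=e^{-\psi(s)}$, Fact A.1 proves (11).

*Step 4 (late quiet rounds are unlikely).* Let $r$ be the first multiple of $L_1$ with $r\ge\nu$, and put $z=\theta^{-1}\log w$. Since $R_r\ge1$,

$$R_t\ge\exp\{\theta(S_t-S_r+(t-r)J_\eta)\}\qquad(t\ge r).$$

So if round $t+1$ is quiet, then $S_r-S_t\ge(t-r)J_\eta-z$. The process $e^{S_r-S_t}$ is a $\mathbb P_\nu$-martingale. For every integer $y\ge0$, Fact A.1 gives

$$\mathbb P_\nu(\text{some round after }r+y\text{ is quiet})\le e^{-(yJ_\eta-z)_+}.\tag{12}$$

*Step 5 (combining the two exponents).* Put $k_0=\lceil1/\eta\rceil$, $b'=b+\log(4(k_0+1))$, and

$$\Psi=L_2+\max_{0\le v\le b'}\Big\{\frac{b'-v+z}{J_\eta}+(1+\eta)H(a',v)\Big\},\qquad L=\lceil\Psi/k_0\rceil.$$

Consider the cells $(r+kL,r+(k+1)L]$ for $0\le k\le k_0$. Suppose there is no alarm by the end of the last cell. Let $k$ index the last cell containing a quiet round, with $k=0$ if there is none. Then the $(k_0-k)L$ rounds after cell $k$ are all escalated.

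Fix $k$ and set $y_k=(kLJ_\eta-z)_+$. If $y_k\ge b'$, this case has probability at most $e^{-b'}$ by (12). Otherwise let $v=b'-y_k$. Then $kL\le(b'-v+z)/J_\eta$, so

$$(k_0-k)L\ge L_2+(1+\eta)H(a',v).$$

Apply (12) to cell $k$, using the trivial bound 1 when $k=0$. Then apply (11) conditionally at the end of that cell. The probability is at most $e^{-y_k}e^{-v}=e^{-b'}$.

Summing over $k$, the deadline $d=L_1+(k_0+1)L$ is missed with probability at most $\beta/4$.

To bound $d$, apply (5) with $(v-y)_+$ in place of $v$ and with shift $y\ge0$. This gives

$$\Phi(a+y,b+y)\le(1+\eta)\Phi(a,b)+Cy/(BI).$$

Each of $a'-a$, $b'-b$ and $z$ is at most $C\log(e/\pi)$. Thus $d$ satisfies (9). By (7) and the ledger hypothesis, $d\le\eta T$.

*Step 6 (restoring the caps).* The number of baseline requests through round $(1+\eta)T$ is binomial with mean at most $(1-2\eta)K$. By Fact A.2(b), it exceeds $(1-\eta)K$ with probability at most $\beta/4$.

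The ledger hypothesis also gives $\lfloor\pi\eta K/2\rfloor\ge L_2+(1+\eta)H(a',b+\log4)$. By (11), that many post-onset escalations pass without an alarm with probability at most $\beta/4$.

These two events, the event in (10), and the miss event of Step 5 have total probability at most $\beta$. Outside them, the capped and uncapped monitors agree until an alarm that occurs by round $\nu+d$. This proves the claim, and $\pi=1$ gives part (ii). □

#### PROOF OF PART (III)

Let an admissible monitor meet a finite deadline $d$. The event $\{\tau>\nu+d\}$ has probability at least $0.9$ under $\mathbb P_\infty$ and at most $\beta$ under $\mathbb P_\nu$. On the data through round $\nu+d$, data processing gives

$$\mathrm{KL}(\mathbb P_\infty\|\mathbb P_\nu)\ge0.9b-\log2\ge b/2.$$

Likewise, $\mathrm{KL}(\mathbb P_\nu\|\mathbb P_\infty)\ge\frac12\log(1/\alpha)$. By Lemma A.3(c), each audit in $(\nu,\nu+d]$ contributes at most $\Gamma I/2$ to either divergence. Hence $KI\ge\log(1/(\alpha\beta))/(2\Gamma)$, which proves the converse.

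If $d\le T$, there are at least $T/(2d)$ disjoint windows of length $d$ within the horizon. One of them has at most $2Bd$ expected audits under $\mathbb P_\infty$, so $d\ge b/(2\Gamma BI)$. If $d>T=K/B$, the same bound follows from (2). This bound absorbs the additive term in part (i). Together with (7) and part (ii), it gives the stated order. □

### A.3 Proofs of Corollary 1 and Proposition 1

*Corollary 1.* The ratio defining $H(a,b)$ diverges at both endpoints. Its minimizers are the zeros of the nonnegative, strictly convex function $(1-s)a+sb-H(a,b)\psi(s)$, so $s^\star$ is unique. By the envelope theorem, the concave function $H(a,\cdot)$ has derivative $s^\star/\psi(s^\star)$ at $b$.

The maximum in (1) is therefore attained at $v=b$ exactly when $s^\star/\psi(s^\star)\ge1/J$. Strict concavity gives $\psi(s^\star)/s^\star<I$.

For the last claim, use Lemma A.3(a) and maximize $(b-v)/\rho+(\sqrt a+\sqrt v)^2$. The maximizer is $\sqrt v=\min\{\sqrt b,\rho\sqrt a/(1-\rho)\}$. □

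*Proposition 1, lower bound.* We may assume $d\le H(a,b)/B$, so again $d/T\le C(a+b)/(KI)\le\eta/8$. Reveal all features and private randomness at time 0. This fixes the audit set and leaves the law of the regrets unchanged.

The audit counts $n_\nu$ of the windows $(\nu,\nu+d]$, for $0\le\nu\le T-d$, sum to at most $dK$. So at least $\eta T$ of them are at most $(1+4\eta)Bd$. Step 3 of part (i) therefore applies to

$$G_\nu=\{\tau>\nu,\ n_\nu\le(1+4\eta)Bd\}.$$

It produces a test on $\lfloor(1+4\eta)Bd\rfloor$ regrets with errors at most $e^{-u}$ and $8\beta/\eta$. Lemma A.4 and (5) give $Bd\ge(1-O(\eta))H(a,b)-C/I$.

*Upper bound.* Audit the rounds $t\le(1+\eta)T$ at which $\lfloor(1-\eta)Bt\rfloor$ increases, and pass every outcome to the alarm rule of Section 3.1. This monitor is admissible by Step 1 of part (ii).

Each window of length $d\le\eta T$ after an onset holds at least $(1-\eta)Bd-1$ audits. By (11) and (5), some $d$ with $Bd\le(1+O(\eta))H(a,b)+C/I$ is met, and (2) ensures $d\le\eta T$.

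For $\beta$ small enough, $\eta H(a,b)$ absorbs the terms $C/I$ in both bounds. □

### A.4 Proof of Theorem 2 (one monitor for all margins)

Here constants depend on $(\eta,\varsigma)$, and $\Gamma=1/(2\varsigma^2)$.

*Step 1 (conditional means suffice).* For a design value $q'>p$, use the increasing affine function

$$\ell(y)=y\log\frac{q'}p+(1-y)\log\frac{1-q'}{1-p},\qquad y\in[0,1],$$

and take $g^\star\equiv B$. For $s\ge0$, the convex function $e^{s\ell(y)}$ lies below its increasing chord. When the conditional mean of $Y_t$ is at most $p$, the conditional mean of $e^{s\ell(Y_t)}$ is thus at most its $\mathrm{Bern}(p)$ value. Similarly, a conditional mean of at least $q'$ bounds that of $e^{-s\ell(Y_t)}$ by its $\mathrm{Bern}(q')$ value.

The proof of the Claim in Section A.2 uses the outcomes only through such upper bounds. It therefore remains valid, with supermartingales in place of martingales.

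*Step 2 (a grid of margins).* Let $\omega(q)=\operatorname{logit}q-\operatorname{logit}p$. It lies in $[4\Delta_0,2\log(1/\varsigma)]$. Choose all $q_j\le1-\varsigma$ with $\omega(q_j)=(1+\eta)^j\omega(p+\Delta_0)$, $j\ge0$. There are $n\le Cm$ of them. The divergences $I_j=\mathrm{kl}(p,q_j)$ are comparable to $\omega(q_j)^2$, so $\sum_j1/I_j\le C/\Delta_0^2$.

For a Bernoulli pair, $V(s)=\omega^2\sigma'(\operatorname{logit}p+s\omega)$, where $\sigma$ is the logistic function. The function $\log\sigma'$ is 1-Lipschitz. If $q_j$ is the largest grid point not exceeding $q$, then (6) gives

$$\psi_{p,q_j}\ge(1+\eta)^{-2}\varsigma^{2\eta}\,\psi_{p,q}.$$

The same comparison holds for $I=\psi'(0)$, and $I_j\le\mathrm{kl}(p,q)$. Hence $\Phi_{p,q_j}\le(1+\eta)^2\varsigma^{-2\eta}\Phi_{p,q}$.

*Step 3 (sharing the ledger).* Run one escalating monitor for each $q_j$, with weight

$$\pi_j=\frac1{2n}+\frac{1/I_j}{2\sum_i1/I_i}.$$

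All copies share the baseline coins. Each ignores audits that it did not request, so it behaves as it would alone. Alarm when any copy alarms.

Since $\sum_j\pi_j=1$, at most $(1-\eta)K+\eta K$ audits are used, and the false-alarm probability is at most $\alpha$. Moreover, $\pi_jKI_j\ge K\Delta_0^2/C$ and $1/\pi_j\le Cm$. So the Claim applies to the copy selected in Step 2. Choosing $\eta$ small in terms of $(\varepsilon,\varsigma)$ completes the proof. □

### A.5 Proof of Theorem 3 (scarce-ledger law)

Here constants may depend on $(p,q,\varepsilon,\Lambda)$ but not on $T$, and $\lambda$ is large. Write $H_0=H(a_0,b)\asymp\lambda$ and $n_1=\lceil2\Lambda I\rceil$.

The chain of $n_1$ links $(0,b)$ has size at least $n_1b/I\ge2K$. It can be padded with any number of links $(0,0)$, each with reserve $H_0$. Therefore

$$D(k)\ge\max\{T/n_1,\,H_0\}\qquad(k\le2K).\tag{13}$$

#### PROOF OF THE LOWER BOUND

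Let an admissible monitor meet a finite deadline $d$, and let $\eta$ be a small multiple of $\varepsilon$. Lemma A.4, applied to the onset 0, gives $d\ge(1-\eta)H_0$ for large $\lambda$. Fix a chain of size at least $(1+\varepsilon)K$ with $n\le n_1/\eta$ links.

*Step 1 (parameters).* Put $(u_{n+1},v_{n+1})=(a_0-U_n,b-U_n)$, and set

$$m_i=\lfloor(1-\eta)H(u_i,v_i)\rfloor\quad(i\le n+1),\qquad h'_i=\lfloor(1-\eta)h_i\rfloor\le d\quad(i\le n).$$

Then $\sum_{i\le n+1}m_i>K$. Let $r_i\in[p,q]$ be the mean of the tilted law that Lemma A.3(d) assigns to $(u_i,v_i)$. Let $r'_i$ be the mean it assigns to $(a_0-U_i,\,b-U_{i-1}-v_i)$.

*Step 2 (an auxiliary law).* Define a law $\widetilde{\mathbb P}$ by changing only the means of the audited regrets. Set $\nu_0=0$. Stage $i\le n$ starts after round $\nu_{i-1}$ and uses mean $r_i$.

- Suppose the stage reaches $m_i$ audits by round $\nu_{i-1}+d-h'_i$. Let $\nu_i$ be the first multiple of $\lceil\eta d\rceil$ at or after that moment. Use mean $p$ in between, and continue with stage $i+1$. If $m_i=0$, this means $\nu_i=\nu_{i-1}$.
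- Otherwise use mean $r'_i$ for the next $h'_i$ rounds, and end the construction.

If stage $n+1$ is reached, it uses mean $r_{n+1}$ for $d$ rounds. By the ledger constraint, it contains fewer than $m_{n+1}$ audits.

Let $\sigma$ be the starting time of the final stage. The construction ends at $\sigma+d$, and

$$\sigma\le\bar\sigma:=\sum_{i\le n}\big((1+\eta)d-h'_i\big).$$

So $\sigma$ takes at most $2n/\eta+1=O(1)$ values.

*Step 3 (change of measure).* On $\{\sigma=\nu\}$, consider the log-likelihood ratios of $\widetilde{\mathbb P}$ to $\mathbb P_\infty$ and to $\mathbb P_\nu$ through round $\nu+d$. Each is a sum over $O(1)$ runs of audits. Each run is an initial segment, of length at most $K$, of a uniformly bounded i.i.d. sequence.

Replace every term by its mean, which is a nonnegative divergence. If the final stage is $i\le n$, Lemma A.3(d) bounds the two totals by

$$(1-\eta)\big[U_i+(a_0-U_i)\big]=(1-\eta)a_0,$$
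$$(1-\eta)\big[U_{i-1}+v_i+(b-U_{i-1}-v_i)\big]=(1-\eta)b.$$

The same bounds hold if the final stage is $n+1$.

By Kolmogorov's maximal inequality, with $\widetilde{\mathbb P}$-probability at least $1/2$, all partial sums of all these sequences are within $C\sqrt K$ of their means.

Suppose $\bar\sigma<T$, so that every value $\nu$ of $\sigma$ is a possible onset. Change measure to $\mathbb P_\infty$ on $\{\sigma=\nu,\tau\le\nu+d\}$ and to $\mathbb P_\nu$ on $\{\sigma=\nu,\tau>\nu+d\}$. Summing over $\nu$ gives

$$\tfrac12\le Ce^{C\sqrt K}\big(\alpha e^{(1-\eta)a_0}+\beta e^{(1-\eta)b}\big)\le2Ce^{C\sqrt K-\eta\lambda}.$$

This is false for large $\lambda$.

*Step 4 (taking the supremum).* Hence $\bar\sigma\ge T$. It follows that $n\ge1$ and

$$\frac{T+\sum_ih_i}n\le\frac{(1+\eta)d+1}{1-\eta}.$$

In particular, $D=D((1+\varepsilon)K)$ is finite. By (13), a chain with more than $n_1/\eta$ links has value at most $\eta D+H_0\le\eta D+d/(1-\eta)$. Taking the supremum over both kinds of chain gives $D\le(1+O(\eta))d$. □

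#### PROOF OF THE UPPER BOUND

Assume $D=D((1-\varepsilon)K)<\infty$. In this proof, put

$$\eta=\varepsilon/4,\qquad a'=(1+\eta)a_0,\qquad b'=(1+\eta)b,\qquad d=\lfloor(1+\varepsilon)D\rfloor,\qquad L=\lceil\sqrt\lambda\rceil.$$

By (13), for large $\lambda$,

$$d-H(a',b')\ge d-(1+\eta)D\ge\varepsilon D/2\ge L.\tag{14}$$

*Step 1 (auditing as late as possible).* The monitor audits blocks of $L$ consecutive rounds and scores them by empirical divergences. Batchwise scores of this kind also appear in fixed-budget bandit problems (Komiyama et al., 2022).

Let $r_j$ be the mean regret of block $j$, clipped to $[p,q]$. Define

$$\xi_j=L\,\mathrm{kl}(r_j,p),\qquad\zeta_j=L\,\mathrm{kl}(r_j,q),\qquad\Xi_j=\sum_{i\le j}\xi_i,\qquad W(k,j)=\Xi_k+\sum_{k<i\le j}\zeta_i.$$

Block $j$ ends at round $e_j$, with $e_0=0$. After block $j\ge0$, alarm if $\Xi_j\ge a'$. Otherwise call an index $k\in\{0,\dots,j\}$ *open* if $e_k<T$ and $W(k,j)<b'$. If no index is open, stop auditing. If some index is open, schedule the next block to end at

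$$e_{j+1}=\min_{k\text{ open}}\Big\{e_k+d-\big\lfloor H\big(a'-\Xi_j,\,b'-W(k,j)\big)\big\rfloor\Big\}.\tag{15}$$

*Step 2 (blocks do not overlap).* By (4), $L\psi(s)\le(1-s)\xi_j+s\zeta_j$ for all $s$. Hence

$$H(u-\xi_j,v-\zeta_j)\le H(u,v)-L,\qquad L|\mathcal J|\le H\Big(\sum_{j\in\mathcal J}\xi_j,\sum_{j\in\mathcal J}\zeta_j\Big).\tag{16}$$

The first inequality holds whenever its arguments are nonnegative. The second holds for any set $\mathcal J$ of blocks.

An index $k<j$ that is open after block $j$ was also open after block $j-1$. By (16), its term in (15) has grown by at least $L$, so it is at least $e_j+L$. For $k=j$, (14) gives the same bound. Thus $e_{j+1}\ge e_j+L$.

*Step 3 (the ledger is never exceeded).* Suppose block $j+1$ is scheduled and $(j+1)L>K$. Start from an index that is open after block $j$. Repeatedly replace the current index $k>0$ by the minimizer in (15) that determined $e_k$. This produces indices $0=k_0<k_1<\dots<k_n\le j$.

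Let $u_i$ and $v_i$ be the sums of $\xi$ and $\zeta$ over the blocks strictly between $k_{i-1}$ and $k_i$. Then

$$U_i\le\Xi_{k_i-1},\qquad U_{i-1}+v_i\le W(k_{i-1},k_i-1)<b',\qquad U_n\le\Xi_{k_n}<\min\{a',b'\}.$$

So these pairs form a chain for $(a',b')$. By (15) and the monotonicity of $H$, its reserves satisfy $e_{k_i}-e_{k_{i-1}}\ge d-h_i$. Therefore

$$T>e_{k_n}\ge nd-\sum_ih_i.\tag{17}$$

With (13) and (14), this gives $n\le2n_1/\varepsilon$.

Over the blocks $k_n+1,\dots,j$, the sums of $\xi$ and $\zeta$ are at most $a'-U_n$ and $b'-U_n$. By (16), the chain has size at least $L(j-n)\ge K-O(\sqrt\lambda)$.

Divide the chain by $1+\eta$. The result is a chain for $(a_0,b)$ of size at least $(1-\varepsilon)K$. If $n=0$, this contradicts $D<\infty$. If $n\ge1$, then (17) gives $D>d/(1+\eta)$, which contradicts (14).

*Step 4 (error probabilities).* Let $\chi=1/(1+\eta/2)$. By Fact A.2(c), a pre-change block satisfies $\mathbb P(\xi_j\ge z\mid\text{past})\le e^{-z}$. Hence $\mathbb E[e^{\chi\xi_j}\mid\text{past}]\le1/(1-\chi)$. The same holds for $\zeta_j$ on a post-change block.

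There are at most $K/L=O(\sqrt\lambda)$ blocks, and $\chi(1+\eta)>1$. For large $\lambda$, Markov's inequality gives

$$\mathbb P_\infty(\tau<\infty)\le e^{-\chi a'+O(\sqrt\lambda)}\le\alpha.$$

Now fix $\nu<T$, and let $k$ be the last index with $e_k\le\nu$. While $k$ is open, each new block ends by round $e_k+d\le\nu+d$. So $\tau>\nu+d$ forces $W(k,j)\ge b'$ for some $j$.

This quantity is at most the sum of $\xi$ over blocks ending by round $\nu$ plus the sum of $\zeta$ over the remaining blocks. The position of each block relative to $\nu$ is known before it starts. At most one block straddles the onset, and it contributes $O(L)$. The same moment bound gives

$$\mathbb P_\nu(\tau>\nu+d)\le e^{-\chi b'+O(\sqrt\lambda)}\le\beta.$$

The monitor is therefore admissible and meets the deadline $d$. □
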